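# Optimal Hyperparameter Schedules for ADMM-Based Solvers in Parametric Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sambharya and Stellato found empirically that the solvers SCS and OSQP become much faster when their hyperparameters follow a time-varying schedule shared by all problem instances. We determine the best worst-case convergence exponent of this architecture for both solvers. The metric is the larger of the primal and dual residuals after $K$ iterations, for which constant hyperparameters guarantee $\mathcal O(K^{-1/2})$. For SCS, an explicit schedule achieves $\mathcal O(1/K)$ on every solvable convex quadratic cone program, and no schedule improves this order. The schedule needs only two matrix factorizations. For OSQP with relaxations in $(0,2]$, the optimal exponent is $2/3$: an explicit schedule achieves $\mathcal O(K^{-2/3}(\log K)^{1/6})$, and every schedule has worst-case residual $\Omega(K^{-2/3})$. Neither upper bound assumes strong convexity, a bounded domain, or an error bound. Both lower bounds hold for linear programs, even when the schedule is tailored to the problem matrices.

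## 1 Introduction

We study families of constrained convex problems

$$
\begin{array}{ll}\text{minimize} & f(x)=(1/2)x^TPx+c^Tx\\ \text{subject to} & Ax\in\mathcal C,\end{array}\tag{1}
$$

with decision variable $x\in\mathbf R^n$. The matrices $P\succeq0$ and $A\in\mathbf R^{m\times n}$ are common to the family, while $c$ and the vectors that describe $\mathcal C$ form the parameter. The splitting conic solver (SCS) [2] handles $\mathcal C=b-\mathcal K$ for a closed convex cone $\mathcal K$. The operator splitting quadratic program solver (OSQP) [3] handles $\mathcal C=[l,u]$. Both are based on the alternating direction method of multipliers (ADMM).

**Learning hyperparameters.** The learning algorithm hyperparameters (LAH) framework of Sambharya and Stellato [1] runs the fixed-point map of a solver with different hyperparameters $\theta^k$ in each iteration. One sequence serves the whole family, so every factorization can be computed offline. Their experiments show large gains for both solvers, but their convergence rates concern gradient descent on unconstrained quadratics. This leaves open whether a shared schedule can improve the *order* of convergence on constrained problems, and by how much.

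**Contributions.** We answer this question for the two solvers and the performance metric of [1].

- We give an SCS schedule whose last iterate has primal and dual residuals $\mathcal O(1/K)$ (Theorem 1), and we prove a matching lower bound (Theorem 2). Hyperparameters alone thus attain the rate of Halpern-accelerated ADMM.
- We give an OSQP schedule with residuals $\mathcal O(K^{-2/3}(\log K)^{1/6})$ (Theorem 3).
- We prove that no OSQP schedule with relaxations in $(0,2]$ beats $K^{-2/3}$, however its other hyperparameters vary (Theorem 4).

**Notation.** All vector norms are Euclidean, and $\|A\|$ is the spectral norm. We write $\Pi$ for a Euclidean projection and $\mathcal K^*$ for the dual cone. The letter $C$ denotes a positive absolute constant that may change from line to line. We normalize the data so that $\|A\|\le1$.

## 2 Related work

**Step-size schedules.** The silver schedule accelerates gradient descent on smooth convex functions to $\mathcal O(K^{-1.27})$ [4], and it extends to proximal gradient descent [5]. Its exponent is optimal among predetermined schedules [6, 7], so these cannot match momentum. Our results show that OSQP also has an intermediate exponent, whereas SCS can be accelerated fully.

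**Accelerating ADMM.** With constant hyperparameters, the residuals of ADMM are $\mathcal O(K^{-1/2})$ [8]. This exponent is tight [9], even with equal-weight averaging [10]. Halpern's anchoring [11] and the accelerated proximal point method give $\mathcal O(1/K)$ [12, 13, 14], which is optimal for nonexpansive maps [15]. Momentum coefficients for SCS and OSQP can also be learned [16]. All of these accelerations add terms to the iteration, while we change only its hyperparameters. Our upper bounds borrow the idea of anchoring, viewed as Tikhonov regularization (see, e.g., [17]).

**Varying penalties.** ADMM converges when the changes in its penalty are suitably summable [18, 19, 20, 21], and growing penalties accelerate primal-dual splitting under strong convexity [22]. In these works, a change of penalty preserves the primal and dual estimates. Atenas et al. [20] describe this as relocating the fixed-point variable. LAH passes that variable on unchanged, and both of our schedules depend on this feature.

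**Lower bounds.** Theorem 2 adapts the standard chain construction (see, e.g., [23]). Theorem 4 requires a different argument, since its bound is larger than the rate that anchored methods attain. We use analytic functions modeled on the Weyl functions of a vibrating string [24].

## 3 The solvers and their hyperparameters

We use the state and hyperparameters of [1, Table 1]. Where the formulas printed there differ from the standard scaled and relaxed iterations, we follow the latter. LAH also gives equality constraints a separate penalty. Our schedules set the two penalties equal and our hard instances have no equality constraints, so the results hold with or without this option.

**Running SCS.** The state $(v,w,\eta)\in\mathbf R^n\times\mathbf R^m\times\mathbf R$ starts at $(0,0,1)$. An iteration with hyperparameters $\theta=(r_x,r_y,r_\tau,\alpha)$ first solves

$$
\begin{aligned}
r_x(\tilde x-v)+P\tilde x+A^T\tilde y+c\tilde\tau&=0,\\
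r_y(\tilde y-w)-A\tilde x+b\tilde\tau&=0,\\
r_\tau\tilde\tau(\tilde\tau-\eta)&=\tilde x^TP\tilde x+\tilde\tau(c^T\tilde x+b^T\tilde y).
\end{aligned}\tag{2}
$$

Eliminating $\tilde x$ and $\tilde y$ leaves a quadratic equation, and $\tilde\tau$ is its larger root. The iteration then sets

$$
\hat x=2\tilde x-v,\quad \hat y=\Pi_{\mathcal K^*}(2\tilde y-w),\quad \hat\tau=\max(2\tilde\tau-\eta,0),\quad \hat s=r_y(\hat y-2\tilde y+w),
$$

and adds $\alpha(\hat x-\tilde x,\hat y-\tilde y,\hat\tau-\tilde\tau)$ to the state.

The output $(x,s,y)=(\hat x,\hat s,\hat y)/\hat\tau$ satisfies $s\in\mathcal K$, $y\in\mathcal K^*$, and $s^Ty=0$. Its residuals are $\|Ax+s-b\|$ and $\|Px+A^Ty+c\|$, which we take to be infinite if $\hat\tau=0$. A solution $(x^\star,s^\star,y^\star)$ satisfies the same three conditions and has zero residuals.

**Running OSQP.** The state $(x,\xi)\in\mathbf R^n\times\mathbf R^m$ starts at zero. With $z=\Pi_{[l,u]}(\xi)$ and $\theta=(\sigma,\rho,\alpha)$, an iteration computes

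$$
\begin{gathered}
(P+\sigma I+\rho A^TA)\tilde x=\sigma x-c+\rho A^T(2z-\xi),\\
x_+=x+\alpha(\tilde x-x),\qquad \xi_+=\xi+\alpha(A\tilde x-z).
\end{gathered}\tag{3}
$$

The output consists of $x_+$, $z_+=\Pi_{[l,u]}(\xi_+)$, and $y_+=\rho(\xi_+-z_+)$. Its residuals are $\|Ax_+-z_+\|$ and $\|Px_++A^Ty_++c\|$. A solution $(x^\star,y^\star)$ satisfies $Px^\star+A^Ty^\star+c=0$, with $y^\star$ in the normal cone of $[l,u]$ at $z^\star=Ax^\star$.

**The schedule design problem.** A schedule $\theta=(\theta^0,\dots,\theta^{K-1})$ has positive entries and relaxations $\alpha\in(0,2]$. Let $\phi_K(\theta,\pi)$ be the larger of the two residuals after $K$ iterations on the instance with parameter $\pi$. Let $\mathcal X_R$ be the set of parameters that admit a solution of norm at most $R$. The best guarantee that schedules can give is

$$
\phi^\star(K)=\sup_{\text{family}}\ \inf_\theta\ \sup_{\pi\in\mathcal X_1}\phi_K(\theta,\pi).\tag{4}
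$$

A family is specified by $P$, $A$, and, for SCS, the cone. As in LAH, the schedule is chosen after the family is known.

## 4 Accelerating SCS

Our SCS schedule alternates between two kinds of iterations. For $\Lambda>0$ and $k\ge0$, let

$$
\theta^{2k}=\Big(\frac1\Lambda,\ 1,\ \Lambda,\ 1\Big),\qquad
\theta^{2k+1}=\Big(\Lambda,\ 2,\ \Lambda,\ \frac{12}{k+24}\Big).\tag{5}
$$

If $K$ is even, we prepend one iteration with hyperparameters $(1/\Lambda,1,\Lambda,1/\Lambda)$, so that the run always ends with an iteration of the first kind.

**Theorem 1.** *There is a number $\Lambda_0$, depending only on $P$, $A$, and $R$, with the following property. For every closed convex cone, every $K\ge3$, and every $\Lambda\ge\Lambda_0K^3$, SCS with schedule (5) satisfies*

$$
\phi_K(\theta,\pi)\le\frac{350R}{K}\qquad\text{for all }\pi\in\mathcal X_R.
$$

The proof is in Appendix A.1. Only two pairs $(r_x,r_y)$ occur, so two cached factorizations serve the entire family.

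To see the mechanism, let $\Lambda\to\infty$. An iteration of the first kind leaves $w=y+p$, where $y\in\mathcal K^*$ is the dual estimate and $p=b-Av$ is the slack. The next iteration freezes $v$ and doubles $r_y$, which makes the argument of the projection exactly $y$. Its only effect is then

$$
y+p\ \longmapsto\ y+(1-\alpha/2)p.\tag{6}
$$

This anchors the slack at zero and leaves the dual variable alone, so the analysis of Halpern's method does not apply. Instead, we use the Lagrangian to show that the primal and dual variables carry about equal shares of the motion over time, as in an oscillator. Damping one of them therefore damps both.

**Theorem 2.** *For every $K\ge1$, there is a linear program with $\|A\|=1$ and parameter $\pi\in\mathcal X_1$ on which every SCS schedule has $\phi_K(\theta,\pi)\ge1/(3(K+1))$.*

The proof is in Appendix A.2. The two theorems give $\phi^\star_{\rm SCS}(K)=\Theta(1/K)$.

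## 5 Accelerating OSQP

OSQP stores the scaled dual variable $y/\rho$, so decreasing $\rho$ shrinks $y$ toward zero. Our schedule is constant for half of the run and then slowly decreases $\rho$ while increasing $\sigma$. With $N=\lceil K/2\rceil$ and $\varepsilon=K^{-2/3}(\log K)^{-1/3}$, let

$$
\theta^k=(\gamma_k,\ 1/\gamma_k,\ 1),\qquad \gamma_k=1+\varepsilon\max(0,k-N+1).\tag{7}
$$

**Theorem 3.** *For every $K\ge2$, OSQP with schedule (7) satisfies*

$$
\phi_K(\theta,\pi)\le CR\,K^{-2/3}(\log K)^{1/6}\qquad\text{for all }\pi\in\mathcal X_R.
$$

The proof is in Appendix A.3. If the final penalty is $1/\Gamma$, the second half of the run reduces the usual residual $K^{-1/2}$ to $(K\Gamma)^{-1/2}$. It also introduces a bias of about $\Gamma/K$. The two terms balance at $\Gamma\approx K^{1/3}$. The next theorem shows that every schedule faces this trade-off, including non-monotone schedules with arbitrarily large or small penalties.

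**Theorem 4.** *For every sufficiently large $K$, there is a matrix $A$ with $\|A\|\le1$ such that, for $P=0$, every OSQP schedule satisfies*

$$
\sup_{\pi\in\mathcal X_1}\phi_K(\theta,\pi)\ge\frac{1}{CK^{2/3}}.
$$

*This remains true when the supremum is restricted to finite bounds $l<u$.*

The proof is in Appendix A.4. Hence $\phi^\star_{\rm OSQP}(K)=K^{-2/3+o(1)}$.

**Scope of the results.** These are worst-case rates with unoptimized constants, and a trained schedule may do much better on a particular distribution. For OSQP, a factor $(\log K)^{1/6}$ separates the bounds, and we do not treat relaxations above $2$. The radius $R$ measures distance from each solver's own initial state. For SCS it includes the slack, so the larger exponent does not make SCS faster on every quadratic program.

## A Proofs

When studying a single step, we drop the index $k$, use the subscript $+$ for $k+1$, and write $\Delta x=x_+-x$.

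### A.1 Proof of Theorem 1

We first analyze the limit $\Lambda=\infty$ and then bound the effect of a finite $\Lambda$.

**The limiting iteration.** Since $c=-Px^\star-A^Ty^\star$, the vectors $v$ and $\tilde x$ stay orthogonal to $\ker P\cap\ker A$. Restricting to the orthogonal complement, we may assume that $P+A^TA\succ0$.

Divide the last equation of (2) by $r_\tau$. In iterations of the second kind, also divide the first equation by $r_x$. The system is then well defined at $1/\Lambda=0$, where $\tilde\tau=\hat\tau=\eta=1$.

Let $w_k$ be the value of $w$ that enters the iteration with hyperparameters $\theta^{2k}$. This iteration computes $(\tilde x,\tilde y,\hat y,\hat s)=(x_k,q_k,y_k,s_k)$, where

$$
\begin{gathered}
Px_k+A^Tq_k+c=0,\qquad p_k=b-Ax_k,\qquad p_k+q_k=w_k,\\
y_k=\Pi_{\mathcal K^*}(q_k-p_k),\qquad g_k:=y_k-q_k=s_k-p_k.
\end{gathered}\tag{8}
$$

It leaves $v=x_k$ and $w=y_k+p_k$. The next iteration has $\tilde x=x_k$ and $\tilde y=y_k+p_k/2$, so $2\tilde y-w=y_k$ and $\hat y=y_k$. It therefore keeps $v=x_k$ and produces

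$$
w_{k+1}=y_k+(1-\beta)p_k,\qquad \beta=\frac6{t+1},\quad t=k+23.\tag{9}
$$

**Monotonicity.** Compare (8) at any two values of $w$. We have $\langle\Delta p,\Delta q\rangle=\Delta x^TP\Delta x\ge0$, and complementarity gives $\langle\Delta s,\Delta y\rangle\le0$. Hence

$$
\langle\Delta g,\Delta p+\Delta y\rangle=\langle\Delta s,\Delta y\rangle-\langle\Delta p,\Delta q\rangle\le0.\tag{10}
$$

Since $\Delta w=\Delta p+\Delta q=(\Delta p+\Delta y)-\Delta g$ and $\|\Delta y\|\le\|\Delta q-\Delta p\|$, it follows that

$$
\|\Delta p\|,\ \|\Delta q\|,\ \|\Delta y\|,\ \|\Delta g\|,\ \|\Delta p+\Delta y\|\ \le\ \|\Delta w\|.\tag{11}
$$

The solution corresponds to $w^\star=s^\star+y^\star$, with $p=s=s^\star$, $q=y=y^\star$, and $g=0$. For consecutive iterates, (9) gives

$$
d:=\Delta w=g-\beta p,\qquad e:=\Delta p+\Delta y=g_+-\beta p=d+\Delta g.
$$

**Three inequalities for the Lagrangian.** Define

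$$
\ell=f(x)-f(x^\star)-\langle y,p\rangle,\qquad h=f(x)-f(x^\star)-\langle y^\star,p\rangle,\qquad H=h+\tfrac12\|y-y^\star\|^2.
$$

For any $x'$ and $p'=b-Ax'$, convexity and (8) give

$$
f(x')\ge f(x)+\langle q,p'-p\rangle.\tag{12}
$$

Applied at the solution, this shows that $h\ge0$. Moreover,

$$
h+\langle y-y^\star,g\rangle\le\ell\le\langle g,s^\star-p\rangle.\tag{13}
$$

The left inequality follows from $\ell=h+\langle y-y^\star,g\rangle+\langle y^\star,s\rangle$. The right one follows from (12) with $x'=x^\star$ and from $\langle y,s^\star\rangle\ge0$.

Next, (12) with $x'=x_+$ gives $\Delta\ell\ge-\langle g,\Delta p\rangle-\langle\Delta y,p_+\rangle$. Since $\langle\Delta y,s_+\rangle\le0$, we obtain

$$
\Delta\ell\ge\langle g_+,e\rangle-\langle g+g_+,\Delta p\rangle.\tag{14}
$$

Finally, apply (12) at $x_+$ with $x'=(1-\beta)x+\beta x^\star$. Using $p_+-(1-\beta)p=y-q_+$, we get

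$$
\begin{aligned}
h_+&\le(1-\beta)h+\langle q_+-y^\star,y-q_+\rangle-\beta\langle q_+,s^\star\rangle\\
&\le H-\tfrac12\|q_+-y^\star\|^2+\beta\langle g_+,s^\star\rangle.
\end{aligned}
$$

Substituting $q_+=y_+-g_+$ and using (13) yields

$$
\Delta H\le\langle y_+-y^\star,g_+\rangle-\tfrac12\|g_+\|^2+\beta\langle g_+,s^\star\rangle\le\ell_++\tfrac12\beta^2R^2.\tag{15}
$$

**The Lyapunov function.** Let $\kappa=(2t+5)\beta/2=6+9/(t+1)$, which decreases with $k$ and lies in $[6,7]$. Define

$$
E=\tfrac12t(t+1)\|g\|^2-6t\langle g,p\rangle-3t\ell+\kappa\|p\|^2+3H.
$$

By (15), $\Delta E\le\frac32\beta^2R^2+J$, where

$$
J=\tfrac12t(t+1)\Delta\|g\|^2-6t\Delta\langle g,p\rangle-3t\Delta\ell+(t+1)\|g_+\|^2-6\langle g_+,p_+\rangle+\kappa\Delta\|p\|^2.
$$

We show that $J\le0$. By (10),

$$
\tfrac12\Delta\|g\|^2=\langle\Delta g,e+\beta p\rangle-\tfrac12\|\Delta g\|^2\le\beta\langle\Delta g,p\rangle-\tfrac12\|\Delta g\|^2.
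$$

We also use (14) and the identities

$$
\Delta\langle g,p\rangle=\langle\Delta g,p\rangle+\langle g_+,\Delta p\rangle,\qquad (t+1)\|g_+\|^2-6\langle g_+,p\rangle=(t+1)\langle g_+,e\rangle.
$$

Together they give

$$
J\le-\tfrac12t(t+1)\|\Delta g\|^2-3t\langle\Delta g,\Delta p\rangle-\langle g_+,(2t-1)e+6\Delta p\rangle+2\kappa\langle p,\Delta p\rangle+\kappa\|\Delta p\|^2.
$$

Substitute $g_+=e+\beta p$. By the choice of $\kappa$, the last three terms equal

$$
-(2t-1)\|e\|^2-6\langle e,\Delta p\rangle+\kappa\|\Delta p\|^2-(2t-1)\beta\langle p,\Delta y\rangle.
$$

Because $s=(1+\beta)p+d$ and $\langle s,\Delta y\rangle\ge0$, the last term is at most $12\|d\|\|\Delta y\|$. By (11), $\|\Delta p\|$ and $\|\Delta y\|$ are at most $\|d\|\le\|e\|+\|\Delta g\|$. Therefore

$$
\begin{aligned}
J&\le-(2t-26)\|e\|^2+(3t+44)\|e\|\|\Delta g\|-\big(\tfrac12t^2-\tfrac52t-19\big)\|\Delta g\|^2\\
&\le-\frac t{23}\big(20\|e\|^2-113\|e\|\|\Delta g\|+188\|\Delta g\|^2\big)\le0.
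\end{aligned}
$$

The second line uses $t\ge23$ and $113^2<4\cdot20\cdot188$.

**Bounding the residuals.** Comparing $w_0=0$ with $w^\star$ in (11) gives $\|g_0\|\le R$ and $\|y_0-y^\star\|\le R$. The inequality $\langle p_0-s^\star,-p_0-y^\star\rangle\ge0$ gives $\|p_0\|\le R$. By the left side of (13),

$$
E_0\le(276+138+69+7+1.5)R^2.
$$

The terms $\frac32\beta^2$ sum to at most $54/23$, so $E\le500R^2$ for all $k$. The right side of (13) gives

$$
E\ge\tfrac18t^2\|g\|^2-3Rt\|g\|+6\|p-tg/4\|^2+3H.
$$

Completing the square, we find

$$
\tfrac18(t\|g\|-12R)^2+6\|p-tg/4\|^2+3H\le518R^2.\tag{16}
$$

Thus $t\|g\|\le77R$ and $\|p-tg/4\|\le9.3R$. Since $(t+1)d=(1-t/2)g-6(p-tg/4)$, we also have $(t+1)\|d\|\le95R$.

For $k\ge1$, the output after $2k+1$ iterations is $(2x_k-x_{k-1},s_k,y_k)$. Its residual vectors are

$$
g_k-(p_k-p_{k-1})\qquad\text{and}\qquad A^T\big(g_k-(q_k-q_{k-1})\big).
$$

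By (11), both have norm at most $\|g_k\|+\|d_{k-1}\|\le172R/(k+23)\le344R/K$. This also covers even $K$, because the prepended iteration does nothing in the limit.

**Finite hyperparameters.** In this paragraph, implied constants depend only on $P$, $A$, and $R$. By (8) and (16), the limiting states are bounded uniformly in $k$ and $\pi\in\mathcal X_R$.

Consider states within distance $1/2$ of these. At $1/\Lambda=0$, the root $\tilde\tau=\eta$ is simple and $\eta$ is unchanged. For small $1/\Lambda$, a pair of iterations and its outputs are therefore uniformly Lipschitz in the state and in $1/\Lambda$. It follows that $|\eta-1|=\mathcal O(K/\Lambda)$ while the run stays in this neighborhood.

At $1/\Lambda=0$ and $\eta=1$, a pair of iterations ignores $v$ and maps $w$ to $(1-\beta)(y+p)+\beta y$. This map is nonexpansive by (11). Each pair thus adds $\mathcal O(K/\Lambda)$ to the error in $w$, and the new error in $v$ is bounded by a constant times the error in $w$, plus $\mathcal O(K/\Lambda)$.

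By induction, the states and the output differ from their limits by $\mathcal O(K^2/\Lambda)$. For $\Lambda\ge\Lambda_0K^3$ with $\Lambda_0$ large enough, the run stays in the neighborhood and the residuals change by at most $6R/K$. ∎

### A.2 Proof of Theorem 2

Let $n=K+1$, $P=0$, $c=0$, and $\mathcal K=\mathbf R^{2n+1}_+$. With the constant $x_0=(2n+1/2)^{-1/2}$, let $b-Ax$ consist of the $n$ pairs

$$
\big((x_j-x_{j-1})/2,\ (x_j+x_{j-1})/2\big),\qquad j=1,\dots,n,
$$

followed by $x_n/\sqrt2$. Then $A^TA=I$, and $b$ is supported on the first pair. Taking $x^\star=x_0\mathbf 1$ and $y^\star=0$ gives a solution of norm one.

We claim that after $k\le K$ iterations, $v$ is supported on the first $k$ coordinates and $w$ on the first $k+1$ pairs. Indeed, (2) gives

$$
(r_x+1/r_y)\tilde x=r_xv-A^T(w-b\tilde\tau/r_y),\qquad \tilde y=w+(A\tilde x-b\tilde\tau)/r_y,
$$

and the projection acts coordinatewise, so the claim follows by induction.

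The output after $K$ iterations therefore has $x_n=0$. Since $s\ge0$, the first entries of the $n$ pairs of $Ax+s-b$ sum to at least $x_0/2$. The primal residual is then at least $x_0/(2\sqrt n)\ge1/(3n)$. ∎

### A.3 Proof of Theorem 3

**Rewriting the iteration.** Set $\gamma_{-1}=1$, $\Gamma=\gamma_{K-1}$, and $y_k=(\xi_k-z_k)/\gamma_{k-1}$. For $k\ge1$, define

$$
p_k=Ax_k-z_k,\quad g_k=Px_k+A^Ty_k+c,\quad v_k=\gamma_{k-1}(x_k-x_{k-1}),\quad \zeta_k=z_k-z_{k-1},
$$

and let $V=\|v\|^2+\|\zeta\|^2+\|p\|^2$. With $\gamma=\gamma_k$ and $\lambda=\gamma_{k-1}/\gamma_k$, iteration (3) gives

$$
g_+=-v_+-A^T\zeta_+/\gamma,\qquad p_+=\gamma(y_+-\lambda y),\qquad Av_+=\gamma(\Delta p+\zeta_+).\tag{17}
$$

Both residuals are at most $\sqrt{2V}$, so it suffices to bound $V_K$.

**Bounding the iterates.** Monotonicity of the normal cone and $P\succeq0$ give

$$
\langle g_+,x_+-x^\star\rangle\ge\langle p_+,y_+-y^\star\rangle,\qquad\langle\zeta_+,p_+\rangle\ge0.
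$$

With (17), these imply

$$
\langle\Delta x,x_+-x^\star\rangle+\langle y_+-\lambda y,y_+-y^\star\rangle+\langle\zeta_+,z_+-z^\star\rangle/\gamma^2\le0.
$$

Let $Q_k=\|x_k-x^\star\|^2+\|y_k-y^\star\|^2+\|z_k-z^\star\|^2/\gamma_{k-1}^2$. Expanding the inner products and using $\|\lambda y-y^\star\|^2\le\|y-y^\star\|^2+(1-\lambda)R^2$, we obtain

$$
Q_++V_+/\gamma^2\le Q+(1-\lambda)R^2.\tag{18}
$$

Firm nonexpansiveness of the projection gives $Q_0\le\|x^\star\|^2+\|z^\star+y^\star\|^2\le3R^2$. Hence $Q_k\le B^2:=(3+\log\Gamma)R^2$ and $\|y_k\|\le2B$ for $k\le K$.

Inequality (18) also gives $V_K\le\Gamma^2B^2$, which proves the theorem for bounded $K$. We may therefore assume that $\varepsilon\le1/14$.

**An energy identity.** For $k\ge1$, let $\hat\zeta=\zeta/\lambda$ and

$$
D=\langle\Delta g,\Delta x\rangle-\langle\Delta y,\Delta p\rangle=\Delta x^TP\Delta x+\langle\Delta y,\zeta_+\rangle\ge0.
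$$

Substituting (17) gives

$$
\gamma D=-\langle\Delta v,v_+\rangle-\langle\zeta_+-\hat\zeta,\Delta p+\zeta_+\rangle-\langle\Delta p,p_+\rangle+\gamma(1-\lambda)\langle y,\Delta p\rangle.
$$

After completing squares, this becomes

$$
\Delta V=\|\hat\zeta\|^2-\|\zeta\|^2-\|Av_+/\gamma-\hat\zeta\|^2-\|\Delta v\|^2-2\gamma D+2\gamma(1-\lambda)\langle y,\Delta p\rangle.\tag{19}
$$

For $k<N$ we have $\gamma=\lambda=1$, so $V$ is nonincreasing. Summing (18) then gives $V_N\le3R^2/N$.

**The second half.** For $k\ge N$ we have $\gamma(1-\lambda)=\varepsilon$ and $\gamma\Delta y=p_+-\varepsilon y$. Define

$$
U_k=\gamma_k(\|v_k\|^2+\|p_k\|^2)+\gamma_{k-1}\|\zeta_k\|^2\ \ge\ \gamma_{k-1}V_k.
$$

Then $\Delta U=\gamma\Delta V+\varepsilon(\|v_+\|^2+\|p_+\|^2+\|\zeta\|^2)$. When we insert (19), the terms involving $\zeta$ are

$$
\gamma\big((1-\lambda^3)\|\hat\zeta\|^2-\|Av_+/\gamma-\hat\zeta\|^2\big)\le6\varepsilon\|v_+\|^2/\gamma^2.
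$$

Here we maximized over $\hat\zeta$ and used $1-\lambda^3\le3\varepsilon/\gamma\le1/2$. Thus

$$
\Delta U\le\varepsilon(\|v_+\|^2+\|p_+\|^2)+6\varepsilon V_+/\gamma-2\gamma^2D+2\varepsilon\gamma\big(\Delta\langle y,p\rangle-\langle p_+,\Delta y\rangle\big).\tag{20}
$$

To cancel the first term, we use the Lagrangian $\ell=f(x)-f(x^\star)+\langle y,p\rangle$. Convexity and the normal cone inequalities give

$$
\langle y-y^\star,p\rangle\le\ell\le\langle g,x-x^\star\rangle,\qquad \Delta\ell\le\langle g_+,\Delta x\rangle+\langle p,\Delta y\rangle.\tag{21}
$$

From (17), (21), and $D\ge\langle\Delta y,\zeta_+\rangle$, we get

$$
\begin{aligned}
\gamma\langle p_+,\Delta y\rangle&=\|p_+\|^2-\varepsilon\langle p_+,y\rangle,\\
\gamma\langle p,\Delta y\rangle&\ge\gamma\Delta\ell+\|v_+\|^2+\langle Av_+,\zeta_+\rangle/\gamma,\\
\gamma\langle\Delta p,\Delta y\rangle&\ge\langle Av_+,p_+-\varepsilon y\rangle/\gamma-\gamma D.
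\end{aligned}
$$

The left sides sum to $2\gamma\langle p_+,\Delta y\rangle$. Substituting into (20) and setting $W=2\langle y,p\rangle-\ell$ gives

$$
\Delta U\le\varepsilon\gamma\Delta W+7\varepsilon U_+/\gamma^2+4\varepsilon^2B\sqrt{V_+}.\tag{22}
$$

**Summation.** Let $M=\max_{N\le k\le K}U_k$. By (21), $|W_k|\le6B\sqrt{V_k}\le6B\sqrt{M/\gamma_{k-1}}$. We also have $\varepsilon\sum_{k=N-1}^{K-1}\gamma_k^{-1/2}\le3\sqrt\Gamma$ and

$$
\sum_{k=N}^{j-1}\gamma_k(W_{k+1}-W_k)=\gamma_{j-1}W_j-W_N-\varepsilon\sum_{k=N}^{j-1}W_k.
$$

Summing (22) therefore gives, for $N\le j\le K$,

$$
U_j\le CR^2/K+C\varepsilon B\sqrt{\Gamma M}+\sum_{k=N}^{j-1}(7\varepsilon/\gamma_k^2)U_{k+1}.
$$

The coefficients $7\varepsilon/\gamma_k^2$ are at most $1/2$ and sum to at most $7$. The discrete Gronwall inequality yields $M\le C(R^2/K+\varepsilon B\sqrt{\Gamma M})$, so $M\le C(R^2/K+\varepsilon^2B^2\Gamma)$. Since $\Gamma\ge\varepsilon K/2$,

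$$
V_K\le\frac M\Gamma\le CR^2\Big(\frac1{\varepsilon K^2}+\varepsilon^2\log K\Big)\le CR^2K^{-4/3}(\log K)^{1/3}.\qquad∎
$$

### A.4 Proof of Theorem 4

We prove two inequalities that relate the worst-case residual to the final penalty, one for each side of the trade-off in Section 5. Throughout, $K$ is sufficiently large and $r=K^{-1/2}$.

**The hard family.** Let $A$ be block diagonal, with one $2\times1$ block $(a,1)^T$ for each point $a$ of a grid on $[-r,r]$. The grid contains the endpoints and has spacing at most $r/(2K+2)^2$. Although $\|A\|>1$, the substitution $x'=2x$ replaces $A$ by $A/2$ and changes $\sigma$, the residuals, and the solution norms by fixed factors at most. Since (3) is positively homogeneous in the parameter and state, it suffices to treat $A$.

Choose one block and a pair $(x^\star,y^\star)\in\{(-1,0),(0,1)\}$. Give this block the cost $-ay^\star$ and the bounds $[ax^\star-\delta,ax^\star]\times[-1/\delta,1/\delta]$, with $0<\delta<1$. Give all other blocks zero cost and bounds $[-1,1]^2$, so that their iterates remain zero. This parameter lies in $\mathcal X_1$.

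As $\delta\to0$, the first $K$ iterates converge to those obtained with the projection $\xi\mapsto(ax^\star,\xi_2)$. The worst-case residual $\bar\phi$ of the schedule therefore bounds the residuals of this limiting instance.

In the limit, $\xi_2=x$ at all times. Put

$$
e=x-x^\star,\quad \nu=\xi_1-ax^\star,\quad \gamma_k=1/\rho_k,\quad h_k=\rho_k/(\sigma_k+\rho_k)\in(0,1),\quad \Gamma=\gamma_{K-1}.
$$

The linear system in (3) gives $\tilde x-x^\star=(e-ha(\nu-\gamma y^\star))/(1+ha^2)$. Hence

$$
\begin{gathered}
\begin{pmatrix}e_+\\ \nu_+\end{pmatrix}=M_k\begin{pmatrix}e\\ \nu\end{pmatrix}+\frac{\gamma\alpha ha\,y^\star}{1+ha^2}\begin{pmatrix}1\\ a\end{pmatrix},\\
M_k=\frac1{1+ha^2}\begin{pmatrix}1+(1-\alpha)ha^2&-\alpha ha\\ \alpha a&1+(1-\alpha)ha^2\end{pmatrix},\qquad \det M_k=\frac{1+(1-\alpha)^2ha^2}{1+ha^2}.
\end{gathered}\tag{23}
$$

The initial value is $-x^\star(1,a)^T$, and the final residuals are $|ae|$ and $|a(\nu/\Gamma-y^\star)|$.

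Let $(E,U)$ be the final value of $(e,\nu)$ for the pair $(-1,0)$, and let $(F,G)$ be its final value for $(0,1)$. These are rational functions of $a$ with denominator $\omega=\prod_k(1+h_ka^2)$, which lies in $[1,3]$ on $[-r,r]$.

Markov's inequality states that a polynomial $q$ of degree at most $j$ satisfies $\max|q'|\le(j^2/r)\max|q|$ on $[-r,r]$. For $j=2K+2$, it shows that $\max|q|$ is at most twice the maximum on the grid. Apply this to $a\omega E$, $a\omega U$, $a\omega F$, and $a\omega(G-\Gamma)$. With $\epsilon=\max(6\bar\phi,1/K)$, we obtain on all of $[-r,r]$

$$
|aE|\le\epsilon,\qquad|aU|\le\epsilon\Gamma,\qquad|aF|\le\epsilon,\qquad|a(G-\Gamma)|\le\epsilon\Gamma.\tag{24}
$$

We may assume that $\epsilon\le K^{-2/3}$, since otherwise the theorem holds.

The polynomial $a\omega F$ has a double zero at the origin. Two more applications of Markov's inequality, together with (23), give

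$$
|F(a)|\le C\epsilon K^5|a|\quad\text{on }[-r,r],\qquad \sum_k\gamma_k\alpha_kh_k=F'(0)\le C\epsilon K^5.\tag{25}
$$

**Maps of the upper half-plane.** We now allow complex $a$. Let $\mathbb H$ be the open upper half-plane and $\mathbb D_\varrho=\{a\in\mathbb H:|a|<\varrho\}$. The matrix $M_k$ acts on the ratio $Z=\nu/e$ by

$$
\psi_k(Z)=\frac{Z+t}{1-htZ},\qquad t=\frac{\alpha a}{1+(1-\alpha)ha^2}.
$$

For $|a|<1$ and $\operatorname{Im}a\ge0$, we have

$$
\operatorname{Im}t=\frac{\alpha(1-(1-\alpha)h|a|^2)\operatorname{Im}a}{|1+(1-\alpha)ha^2|^2}\ge0
$$

and

$$
\operatorname{Im}\big((Z+t)\overline{(1-htZ)}\big)=(1+h|t|^2)\operatorname{Im}Z+(1+h|Z|^2)\operatorname{Im}t.
$$

Thus $\psi_k$ has no pole in $\mathbb H$ and maps $\mathbb H$ into itself.

If $a=i\tau$ with $0\le\tau\le1/4$, then $t=is$ with $0\le s\le3\tau<1$. For $z>0$, it follows that

$$
\psi_k(iz)=i\,\frac{z+s}{1+hsz},\qquad \min(z,1)\le\frac{z+s}{1+hsz}\le z+3\tau.\tag{26}
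$$

We define $M_{-1}$ and $\psi_{-1}$ by taking $h=0$ and $\alpha=1$. They have the same properties.

We use two standard facts about half-discs.

**(a)** Seen from $a\in\mathbb D_\varrho$ with $|a|\le\varrho/2$, the harmonic measure of $\mathbb D_\varrho$ on the arc $\{\varrho e^{i\vartheta}\}$ has density at most $C(|a|/\varrho)\sin\vartheta$. This follows by writing the density as the difference of the disc's Poisson kernels at $a$ and $\bar a$.

**(b)** If $Z:\mathbb D_1\to\mathbb H$ is holomorphic, $\varrho\le1/4$, and $Z(i\varrho)$ is purely imaginary, then

$$
C^{-1}|Z(i\varrho)|\sin\vartheta\le\operatorname{Im}Z(\varrho e^{i\vartheta})\le|Z(\varrho e^{i\vartheta})|\le C|Z(i\varrho)|/\sin\vartheta.
$$

To see this, use the conformal map $a/(1+a^2)$ from $\mathbb D_1$ onto $\mathbb H$. It shows that $i\varrho$ and $\varrho e^{i\vartheta}$ are within hyperbolic distance $\log(C/\sin\vartheta)$. By the Schwarz–Pick lemma, so are their images under $Z$. Both $\log|Z|$ and $\log\operatorname{Im}Z$ are 1-Lipschitz in that distance.

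**The final penalty must be small.** Let $Y(a)=\psi_{-1}\circ\psi_0\circ\dots\circ\psi_{K-1}(i\Gamma)$. Then $\operatorname{Im}(-1/Y)$ is positive and harmonic on the closure of $\mathbb D_r$.

For real $a\in[-r,r]$, the matrix $\mathbf M=M_{K-1}\cdots M_{-1}$ has first column $(E,U)^T$ and determinant at least $1/3$. Since $\psi_k(-\psi_k(Z))=-Z$, it maps $(1,-Y)^T$ to a multiple of $(1,-i\Gamma)^T$. Solving for $Y$ and using (24) gives

$$
\operatorname{Im}(-1/Y)=\frac{\Gamma\det\mathbf M}{U^2+\Gamma^2E^2}\ge\frac{a^2}{6\Gamma\epsilon^2}.
$$

Seen from $ir/2$, the interval $[r/2,r]$ has harmonic measure equal to a positive absolute constant. On the other hand, (26) gives $\operatorname{Im}(-1/Y(ir/2))\le\max(1,1/\Gamma)$. Therefore

$$
\epsilon^2\max(\Gamma,1)\ge\frac1{CK}.\tag{27}
$$

**The final penalty cannot be too small.** We claim that

$$
\max(\Gamma,1)\le C\epsilon K.\tag{28}
$$

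Since $\epsilon\ge1/K$, we may assume that $\Gamma\ge1$. Set $\eta=K^{-3}$ and define

$$
Z_0=i\eta,\qquad Z_{k+1}=\psi_k(Z_k),\qquad Z=Z_K,\qquad\Phi=G-ZF.
$$

These functions of $a$ are holomorphic near the closure of $\mathbb D_r$, and $\Phi(0)=0$. By (26),

$$
\eta\le Z_k(i\tau)/i\le\eta+3K\tau\qquad(0\le\tau\le r).\tag{29}
$$

We show that $\Phi$ is close to $\Gamma$ away from the origin, and then that it cannot move by much more than $\epsilon K$ from its value at the origin.

*Step 1: a crude bound on $\Phi$.* Let $\Phi_k=\nu_k-Z_ke_k$ along the run for the pair $(0,1)$. Equation (23) gives $\Phi_0=0$ and

$$
\Phi_{k+1}=m_k\Phi_k+\frac{\gamma_k\alpha_kh_k\,a(a-Z_{k+1})}{1+h_ka^2},\qquad m_k=\frac{\det M_k}{(M_k)_{11}+(M_k)_{12}Z_k}.
$$

Direct differentiation shows that $m_k^2=\psi_k'(Z_k)\det M_k$. For $|a|\le r$, every product of consecutive determinants has modulus at most $C$. The Schwarz–Pick lemma, applied to $\psi_{K-1}\circ\dots\circ\psi_{k+1}$, then gives

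$$
\Big|\prod_{j>k}m_j\Big|^2\le C\,\frac{\operatorname{Im}Z}{\operatorname{Im}Z_{k+1}}.
$$

Combining this with (25), (29), and fact (b), we find

$$
|\Phi(re^{i\vartheta})|\le C\epsilon K^5\cdot\frac{r\sqrt K}{\sin\vartheta}\cdot\Big(\frac{\sqrt K}{\eta\sin^2\vartheta}\Big)^{1/2}\le\frac{\epsilon K^7}{\sin^2\vartheta}.
$$

*Step 2: a sharp bound on a smaller half-disc.* Let $S=a(\Phi-\Gamma)/(Z+i\Gamma)$. Because $Z\in\mathbb H$, we have $|Z+i\Gamma|\ge\max(|Z|,\Gamma)$. Thus (24) gives $|S|\le2\epsilon$ on $[-r,r]$, and Step 1 gives $|S|\le2\epsilon K^7/\sin^2\vartheta$ on the arc.

Since $\log|S|$ is subharmonic, fact (a) yields

$$
\log\frac{|S(a)|}{2\epsilon}\le\frac{C|a|\log K}r\qquad(a\in\mathbb D_{r/2}).
$$

With $\varrho=r/\log K$, it follows that

$$
|a(\Phi-\Gamma)|\le C\epsilon(\Gamma+|Z|)\quad\text{on the closure of }\mathbb D_\varrho.\tag{30}
$$

*Step 3: evaluation at $i\eta$.* Define

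$$
\Psi(a)=(a^2+\eta^2)\frac{\Phi(a)}a-\Gamma a=\Big(1+\frac{\eta^2}{a^2}\Big)a(\Phi-\Gamma)+\frac{\eta^2\Gamma}a.
$$

The singularity at zero is removable, and $\Psi(i\eta)=-i\eta\Gamma$.

On $[-\varrho,\varrho]$ we have $\operatorname{Im}\Phi=-F\operatorname{Im}Z$. Hence (24) and (25) give $|\operatorname{Im}\Psi|\le2\epsilon\operatorname{Im}Z$ there. On the arc, (29), (30), and fact (b) give

$$
|\Psi(\varrho e^{i\vartheta})|\le C\epsilon\Big(\Gamma+\frac{K\varrho}{\sin\vartheta}\Big)+\frac{\eta^2\Gamma}\varrho.
$$

The harmonic function $-\operatorname{Im}\Psi-2\epsilon\operatorname{Im}Z$ is therefore nonpositive on the segment and at most $|\Psi|$ on the arc. Evaluating it at $i\eta$ with fact (a) and (29), we obtain

$$
\eta\Gamma\le2\epsilon\eta(1+3K)+\frac{C\eta}\varrho\Big(\epsilon\Gamma+\epsilon K\varrho+\frac{\eta^2\Gamma}\varrho\Big).
$$

Since $\epsilon\le K^{-2/3}$, both $\epsilon/\varrho$ and $\eta/\varrho$ tend to zero as $K\to\infty$. The terms containing $\Gamma$ can thus be absorbed on the left, which proves (28).

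**Combining the bounds.** Inequalities (27) and (28) give $\epsilon^3\ge1/(CK^2)$. For large $K$ this implies $\epsilon>1/K$, so $6\bar\phi=\epsilon\ge1/(CK^{2/3})$. ∎
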